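# Confidence bands for functional derivatives: the price of an unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence bands for a derivative of the mean of $n$ random curves, observed with noise at $N$ common points. The benchmark is the narrowest honest band, linear or not, that could be built if the covariance were known. Suppose that the data are Gaussian, the mean lies in a given Hölder ball of integer order $p$, the curves have mean-square smoothness $\beta\in[1/2,p]$, and $N=o(n^{2p-1})$. If $N=o(n^{2\beta})$, one data-driven band is asymptotically honest and attains the benchmark up to a factor $1+o(1)$, at every covariance in the class. On finer grids there is a price. If $N/n^{2\beta}\to\infty$ and $\beta$ is at least the order of the derivative, the smallest attainable worst-case ratio of widths has exact order

$$\big\{(N/n^{2\beta})^{1/(4\beta+1)}+N/n^{2\beta+1}\big\}^{1/2}.$$

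The main tool is a randomized spline estimator that is close in total variation to a normal vector with a known covariance. Under a fourth moment condition, the Gaussian benchmark is also attained by non-Gaussian data, in a smaller range of $N$.

*Keywords:* Comparison of experiments; Functional data; Instance optimality; Phase transition; Spline.

## 1. Introduction

In functional data analysis, questions about growth or acceleration are questions about derivatives of a mean curve, and a simultaneous band answers them over the whole domain at once. Cao, Wang, Wang and Todem (2012) constructed such bands from least squares splines. For differentiable curves on a dense grid, they proved that their estimator is equivalent to the average of the true derivatives. Their simulations use a second oracle, which knows the covariance, and it does visibly better. In their first model, with $n=200$ and $N=400$, the nominal 95% band has coverage 0.944 with the true covariance and 0.869 with the estimated one.

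This suggests a basic question. The covariance determines both the critical value of a band and the best way to weight the data. How much is lost because it is unknown?

The existing theory does not answer this. The bands of Degras (2011), Cao, Yang and Todem (2012) and Cai and Hu (2024) calibrate a prescribed smoother. Cai and Yuan (2011) and Berger et al. (2023) give minimax rates for the mean, and Berger and Holzmann (2025) give nearly sharp rates for its derivatives, with smooth or rough paths. These rates are worst cases over classes of covariances, and the limit theorem for derivatives in the last paper needs differentiable paths. Procedures adapted to a given noise law were developed by Donoho (1994) for one functional and by Juditsky and Nemirovski (2018) for vectors, but they take that law, or a bound on it, as an input. Classical growth curve analysis estimates an arbitrary covariance, but needs fewer grid points than curves (Rao, 1967).

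We compete, at each covariance separately, with every honest band that knows this covariance. Consider Gaussian data with mean smoothness $p$, path smoothness $\beta\in[1/2,p]$ and $N=o(n^{2p-1})$. We show that ignorance of the covariance costs nothing to first order when $N=o(n^{2\beta})$. No lower bound on $N$ beyond $N\ge p$ is needed, and there is no condition on rank, eigenvalue gaps or differentiability of the paths. When $\beta$ is at least the order of the derivative, we also find the exact order of the price for $N/n^{2\beta}\to\infty$. Thus there is a phase transition at $N\asymp n^{2\beta}$, distinct from the one between sparse and dense designs. Beyond it, the fine structure of the curves can carry information that an oracle can use but $n$ curves cannot reveal.

Competing with nonlinear procedures takes more than a consistent covariance estimate. In dimension $k$, replacing a covariance by its sample version produces a Kullback–Leibler divergence of order $k^2/n$. We give a randomization whose error vanishes as soon as $k=o(n)$. It is a comparison of experiments in the sense of Le Cam (1986), related in spirit to Stein's (1945) use of a first sample to obtain an error law free of the variance. We combine it with Rao's (1967) covariance adjustment and the randomized range finder of Halko et al. (2011). One of the lower bounds uses the standard second moment method for mixtures (Ingster and Suslina, 2003).

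Section 2 describes the model, the estimator and the reduction to a known covariance. Section 3 contains the bands and the lower bounds, and Section 4 gives two examples. The precise assumptions and all proofs are in the Appendix.

## 2. Models and spline estimators

### 2.1. Models

We observe

$$Y_{ij}=X_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N,$$

where the $X_i$ are i.i.d. curves on $[0,1]$ with mean $\mu$ and covariance function $G$. The target is $\mu^{(\nu)}$, with $0\le\nu\le p-1$.

Assumptions (A1)–(A5) in the Appendix say the following. The mean belongs to the set $\mathcal M$ of functions whose $(p-1)$th derivative is $L$-Lipschitz. The noise level is Hölder continuous and lies in $[M^{-1},M]$. The curves are mean-square Hölder of order $\beta\in[1/2,p]$. The data are Gaussian, and $p\le N=o(n^{2p-1})$.

The vector $\mathbf Y_i=(Y_{ij})_j$ has mean $\boldsymbol\mu=(\mu(j/N))_j$ and covariance $\Gamma=\mathbf G+\mathbf D$. Here $\mathbf G=(G(j/N,j'/N))$ and $\mathbf D=\operatorname{diag}\{\sigma^2(j/N)\}$.

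Fix $\alpha\in(0,1/2)$. In the Gaussian model, define the *oracle half-width*

$$W_\alpha(\Gamma)=\inf\Big\{w:\ \inf_{\mu\in\mathcal M}P_{\mu,\Gamma}\big(\|\tilde f-\mu^{(\nu)}\|_\infty\le w\big)\ge1-\alpha\ \text{ for some }\tilde f\Big\}.\tag{1}$$

The estimator $\tilde f$ may be nonlinear, randomized and tailored to $\Gamma$. If a band is honest over $\mathcal M$ and its half-width never exceeds $w$, its midline shows that $w\ge W_\alpha(\Gamma)$.

### 2.2. Spline estimators

For $J$ a power of two, divide $[0,1]$ into $J$ equal intervals. Let $\mathcal S_J\subset\mathbb R^N$ consist of the grid values of splines of order $p$ with knots of full multiplicity, that is, of piecewise polynomials of degree less than $p$. These spaces are nested and $\dim\mathcal S_J\le pJ$. Let $\Pi_J$ be the orthogonal projection onto $\mathcal S_J$, and put $Q_J=I-\Pi_J$.

Let the columns of $\mathbf B$ be an orthonormal basis of $\mathcal S_J$, and write $b=b(\mu)=\mathbf B^{T}\boldsymbol\mu$. With $\Gamma$ known, the generalized least squares estimator of $b$ has covariance $V/n$, where

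$$V=(\mathbf B^T\Gamma^{-1}\mathbf B)^{-1},\qquad x^TVx=\min\{y^T\Gamma y:\ \mathbf B^Ty=x\}.$$

For a subspace $\mathcal T\perp\mathcal S_J$, define $V_{\mathcal T}$ by

$$x^TV_{\mathcal T}x=\min\{y^T\Gamma y:\ y\in\mathbf Bx+\mathcal T\}.\tag{2}$$

In particular $V_{\{0\}}=\mathbf B^T\Gamma\mathbf B$ corresponds to ordinary least squares.

An orthogonal transformation across subjects turns the data into the average $\bar{\mathbf Y}$ and $n-1$ contrasts $\mathbf Z_i\sim N(0,\Gamma)$, all independent. Choose powers of two $J\le K$ and an even integer $m\ge0$. Put

$$k_0=pJ+m,\qquad n_0=\lfloor(n-1-m)/2\rfloor,\qquad\delta=5\sqrt{k_0/n_0}.$$

We require $\delta\le1/4$. The estimator is computed in four steps.

1. Let $\mathcal T$ be the span of $(\Pi_K-\Pi_J)\mathbf Z_i$, $i\le m$. Extend $\mathbf B$ to an orthonormal basis $\mathbf F=(\mathbf B,\mathbf B_{\mathcal T})$ of $\mathcal S_J\oplus\mathcal T$.

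2. From two disjoint groups of $n_0$ unused contrasts, compute the averages $S_1,S_2$ of $\mathbf F^T\mathbf Z_i\mathbf Z_i^T\mathbf F$. Put $\hat\Omega=(1+\delta)(1-\delta)^{-1}S_1$.

3. Draw $U^*\sim N\big(\sqrt n\,\mathbf F^T\bar{\mathbf Y},(\hat\Omega-S_2)_+\big)$, where $(\cdot)_+$ is the positive part of a symmetric matrix. Then discard $S_2$.

4. Partition $U^*$ and $\hat\Omega$ according to $(\mathbf B,\mathbf B_{\mathcal T})$, and set
$$\hat b=n^{-1/2}\big(U_1^*-\hat\Omega_{12}\hat\Omega_{22}^{-1}U_2^*\big),\qquad\hat V=\hat\Omega_{11}-\hat\Omega_{12}\hat\Omega_{22}^{-1}\hat\Omega_{21}.$$

If $\mathcal T=\{0\}$, the correction terms in Step 4 are absent.

### 2.3. Reduction to a known covariance

Write $\eta_0=\tfrac12LM\sqrt{nN}\,J^{-p}$, and let $\preceq$ be the usual order on symmetric matrices.

**Theorem 1.** *Suppose that the data are Gaussian, $\mu\in\mathcal M$, $\Gamma\succeq M^{-2}I$ and $\delta\le1/4$. Let $\zeta$ be a standard normal vector independent of $\hat V$. The total variation distance between the laws of*

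$$(\hat V,\hat b)\qquad\text{and}\qquad(\hat V,\ b+n^{-1/2}\hat V^{1/2}\zeta)$$

*is at most $\eta_0+\sqrt{k_0/(2n_0)}+4e^{-k_0/2}$. Moreover, $\hat V\preceq(1+5\delta)V_{\mathcal T}$ with probability at least $1-2e^{-k_0/2}$.*

Thus any procedure designed for a known covariance can be applied to $(\hat b,\hat V)$, and its error probabilities change by at most this bound. No regularity of the paths is involved. Regularity enters only when $V_{\mathcal T}$ is compared with $V$.

**Proposition 1.** *Assume* (A2) *and* (A3).

(a) *$V_{\{0\}}\preceq\{1+C(N^{1/2}J^{-\beta}+NJ^{-2\beta}+J^{-\varrho})\}V$, where $\varrho$ is the Hölder exponent of $\sigma$.*

(b) *If the data are Gaussian and $m\ge4$, then $V_{\mathcal T}\preceq\Xi V$ for a random variable $\Xi\ge1$ with*

$$E\,\Xi\le C\big\{1+NK^{-2\beta}+\sqrt{K/m}+NJ^{-2\beta}/m\big\}.$$

## 3. Confidence bands

### 3.1. Bands that match the oracle

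For a positive definite matrix $\mathbf C$, let $w_{\alpha'}(\mathbf C)$ be the quantity (1) at level $1-\alpha'$ in the experiment that observes only $N(b(\mu),\mathbf C/n)$. For $\alpha'<1/2$ it is positive, because $\mathcal M$ contains functions $\pm\mu_0$ that vanish on the grid and have $\mu_0^{(\nu)}\ne0$.

For each rational $\mathbf C$, fix an estimator $f_{\mathbf C}$ that attains half-width $(1+1/n)w_{\alpha'}(\mathbf C)$. Given $(\hat b,\hat V)$, take the first rational matrix $\mathbf C$, in a fixed enumeration, with $\hat V\preceq\mathbf C\preceq(1+1/n)\hat V$. Add independent $N(0,(\mathbf C-\hat V)/n)$ noise to $\hat b$ and call the result $\hat b'$. This rounding only serves to ensure measurability. The band is

$$\hat f(t)\pm\hat w,\qquad\hat f=f_{\mathbf C}(\hat b'),\qquad\hat w=(1+1/n)\,w_{\alpha'}(\mathbf C).\tag{3}$$

Define

$$\lambda_n=1+\Big(\frac N{n^{2\beta}}\Big)^{1/(4\beta+1)}+\frac N{n^{2\beta+1}}.$$

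**Theorem 2.** *Assume* (A1)–(A5)*, so that the data are Gaussian and $N=o(n^{2p-1})$. The following hold uniformly in $(\mu,G,\sigma)$, with $J,K,m,\alpha'$ chosen independently of $(\mu,G,\sigma)$.*

(a) *If $N=o(n^{2\beta})$, there is a sequence $\eta_n\to0$ such that*

$$P\{\|\hat f-\mu^{(\nu)}\|_\infty\le\hat w\}\ge1-\alpha-\eta_n,\qquad P\{\hat w\le(1+\eta_n)W_\alpha(\Gamma)\}\ge1-\eta_n.$$

(b) *For each fixed $\eta\in(0,1/2-\alpha)$ there is a constant $C_\eta$ such that, for all large $n$,*

$$P\{\|\hat f-\mu^{(\nu)}\|_\infty\le\hat w\}\ge1-\alpha-\eta,\qquad P\{\hat w\le C_\eta\lambda_n^{1/2}W_\alpha(\Gamma)\}\ge1-\eta.$$

*The two coverage statements remain true without* (A3).

### 3.2. The price of an unknown covariance

Let $\Lambda_n(\eta)$ be the infimum of the numbers $\Lambda$ for which a single estimator $\tilde f$ satisfies

$$P\{\|\tilde f-\mu^{(\nu)}\|_\infty\le\Lambda W_\alpha(\Gamma)\}\ge1-\alpha-\eta\quad\text{for all }(\mu,G,\sigma)\text{ obeying (A1)–(A3)}.$$

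A lower bound on $\Lambda_n$ applies to the midline of every band, and so to every band. Put

$$\rho_n=\{\log n/(nN)\}^{(p-\nu)/(2p+1)}.$$

**Theorem 3.** *Assume* (A1)–(A5)*. Suppose that $\beta\ge\nu$, or more generally that $n\rho_n^2\lambda_n\to0$.*

(a) *If $N/n^{2\beta}\to\infty$, then $\Lambda_n(\eta)\asymp\lambda_n^{1/2}$ for every fixed $\eta\in(0,1/2-\alpha)$.*

(b) *If $\beta>1/2$ and $N/n^{2\beta}\to c\in(0,\infty)$, then $\liminf\Lambda_n(\eta_n)>1$ for every sequence $\eta_n\to0$.*

Passing to subsequences gives the following dichotomy.

**Corollary 1.** *Assume* (A1)–(A5)*, $\beta>1/2$ and $\beta\ge\nu$. A band with the two properties in Theorem* 2(a) *exists if and only if $N=o(n^{2\beta})$.*

**Remark 1.** The price changes form again at $N=n^{2\beta+1+1/(4\beta)}$. Below that point, the hardest covariances have one principal component, with a faint oscillation that identifies its score. Above it, they have about $2n$ oscillating components, and a smooth score is an unknown linear combination of theirs.

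### 3.3. Non-Gaussian curves

**Theorem 4.** *Assume* (A1)–(A3)*. Replace Gaussianity by the condition that, for a fixed $\kappa$,*

$$E\langle\mathbf Y_1-\boldsymbol\mu,y\rangle^4\le\kappa\,(y^T\Gamma y)^2\quad\text{for all }y\in\mathbb R^N.$$

*If $p\le N=o\{\min(n^{2\beta/3},n^{2p/3-1})\}$, there is a band with the two properties in Theorem* 2(a)*, where $W_\alpha(\Gamma)$ is still the Gaussian benchmark.*

For $\kappa\ge3$ the Gaussian law is among those allowed. Hence no band that is honest over all these laws can guarantee a half-width below $W_\alpha(\Gamma)$. We do not claim that the range of $N$ in Theorem 4 is sharp.

### 3.4. Implementation

Steps 1–4 need only linear algebra and normal random numbers. The optimal rules $f_{\mathbf C}$ are not given in closed form, and we make no claim about computing them. Any rule that is honest for a known covariance can replace them and keeps the coverage guarantee, by Theorem 1. One example is a linear estimator widened by its worst-case bias.

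The constants $p$ and $L$ are inputs, as is generally unavoidable for honest nonparametric inference (Low, 1997). Our numerical constants have not been tuned for small samples. The range $N\gtrsim n^{2p-1}$ is not covered.

## 4. Examples

### 4.1. Brownian paths

Let $p=4$ and $\nu=1$, and let $X-\mu$ be Brownian motion, so that $\beta=1/2$. The curves have no derivatives, so the average of the true derivatives does not exist. Piecewise cubic least squares on intervals of length $h\gg1/N$ gives

$$W_\alpha(\Gamma)\le C\Big[h^3+h^{-1}\sqrt{\log n}\,\big\{(nNh)^{-1/2}+(h/n)^{1/2}\big\}\Big].$$

Take $h=(\log n/n)^{1/7}$. For $n^{2/7}\le N=o(n)$, band (3) is asymptotically honest and has half-width $O_P\{(\log n/n)^{3/7}\}$. To first order it is as narrow as any band that is told the covariance.

### 4.2. A band narrower than $n^{-1/2}$

Let $p=4$, $\nu=1$, $\beta=2$ and $N=n^2$. Take the rank-one covariance of Family I in Appendix A.4 with about $n^{2/5}$ bumps of the largest allowed amplitude; it varies with $n$. Lemma A3 gives $W_\alpha(\Gamma)=O(n^{-7/10})$, so Theorem 2(a) gives $\hat w=O_P(n^{-7/10})$. The average of the true derivatives has error of order $n^{-1/2}$ in this model. Benchmark (1) can therefore be polynomially more demanding than equivalence to that average.

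## Appendix A

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $z_\gamma$ for the upper $\gamma$-quantile of the standard normal distribution function $\Phi$. The integers $0\le\nu<p$ and the numbers $\beta\in[1/2,p]$, $L>0$, $M\ge3$ and $\varrho\in(0,1]$ are fixed. Constants $c,C$ may depend on them and on $\alpha$ and $\eta$. The functions $\mu,G,\sigma$ may vary with $n$.

(A1) *$\mu\in\mathcal M$, that is, $|\mu^{(p-1)}(t)-\mu^{(p-1)}(t')|\le L|t-t'|$.*

(A2) *$M^{-1}\le\sigma(t)\le M$ and $|\sigma(t)-\sigma(t')|\le M|t-t'|^{\varrho}$.*

(A3) *With $q=\lceil\beta\rceil-1$, the process $X^\circ=X-\mu$ has $q$ mean-square derivatives, and*

$$E|X^{\circ(q)}(t)-X^{\circ(q)}(t')|^2\le M^2|t-t'|^{2(\beta-q)}.$$

(A4) *The $X_i$ are Gaussian, and the $\varepsilon_{ij}$ are i.i.d. $N(0,1)$ and independent of them.*

(A5) *$p\le N=o(n^{2p-1})$.*

Taylor's formula on each of the $J$ intervals, applied to $\mu$ and in mean square to $X^\circ$, gives

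$$|Q_J\boldsymbol\mu|\le L\sqrt N\,J^{-p},\qquad\tau_J:=\operatorname{tr}(Q_J\mathbf GQ_J)\le M^2NJ^{-2\beta}.\tag{A.1}$$

Since $\Gamma\succeq M^{-2}I$, Pinsker's inequality yields

$$d_{TV}\{N(\boldsymbol\mu,\Gamma/n),\,N(\mathbf Bb,\Gamma/n)\}\le\eta_0.\tag{A.2}$$

### A.1. Proof of Theorem 1

The singular values of an $n_0\times k$ standard Gaussian matrix, $k\le n_0$, lie within $\sqrt k+x$ of $\sqrt{n_0}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Let $S$ be the average outer product of $n_0$ independent $N(0,\Omega)$ vectors in $\mathbb R^k$, where $k\le k_0$. Taking $x=\sqrt{k_0}$ gives

$$P\{\|\Omega^{-1/2}S\Omega^{-1/2}-I\|>\delta\}\le2e^{-k_0/2}.\tag{A.3}$$

**Lemma A1.** *Let $U\sim N(u,\Omega)$ be independent of this $S$, and let $\Omega_1\succeq(1+\delta)\Omega$ be fixed. Given $(U,S)$, draw $U^*\sim N(U,(\Omega_1-S)_+)$. Then the unconditional law of $U^*$ is within $\sqrt{k_0/(2n_0)}+2e^{-k_0/2}$ of $N(u,\Omega_1)$ in total variation.*

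**Proof.** Put $\Delta=\Omega^{-1/2}S\Omega^{-1/2}-I$ and $\Delta_0=\Delta\,1\{\|\Delta\|\le\delta\}$. If $\|\Delta\|\le\delta$, then $S\preceq\Omega_1$. On that event, given $S$, the vector $U^*-u$ is centered normal with covariance

$$\Omega+\Omega_1-S=\Omega^{1/2}\{(1+\delta)I-\Delta\}\Omega^{1/2}+\{\Omega_1-(1+\delta)\Omega\}.$$

By (A.3), the law of $U^*-u$ is therefore within $2e^{-k_0/2}$ of that of $\Omega^{1/2}U^\circ+U'$. Here

$$U^\circ=\{(1+\delta)I-\Delta_0\}^{1/2}\zeta,\qquad\zeta\sim N(0,I),\qquad U'\sim N(0,\Omega_1-(1+\delta)\Omega),$$

and $\Delta_0,\zeta,U'$ are independent. It suffices to compare $U^\circ$ with $N(0,(1+\delta)I)$.

The law of $\Delta_0$ is invariant under orthogonal conjugation. So $U^\circ$ is spherically symmetric, and its law is determined by that of

$$|U^\circ|^2=|\zeta|^2(1+\delta-T),\qquad T=\zeta^T\Delta_0\zeta/|\zeta|^2.$$

The variable $T$ is independent of $|\zeta|$. Hence $U^\circ$ has the law of the scalar mixture $(1+\delta-T)^{1/2}\zeta'$, with $\zeta'$ standard normal and independent of $T$.

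We have $|T|\le1/4$. Also $ET^2\le2/n_0$, because $e^T\Delta e\sim\chi^2_{n_0}/n_0-1$ for each unit vector $e$. For $|a-1|\le1/2$, Pinsker's inequality gives

$$d_{TV}\{N(0,aI_k),N(0,I_k)\}\le\{k(a-1-\log a)/4\}^{1/2}\le\sqrt k\,|a-1|/2.$$

Take $a=1-T/(1+\delta)$ and average over $T$. The resulting distance is at most $\sqrt k\,E|T|/2\le\sqrt{k_0/(2n_0)}$. □

**Proof of Theorem 1.** The contrasts are independent of $\bar{\mathbf Y}$. By (A.2), we may replace the mean of $\bar{\mathbf Y}$ by $\mathbf Bb$ at cost $\eta_0$.

Condition on the first $m$ contrasts and put $\Omega=\mathbf F^T\Gamma\mathbf F$. Then $\sqrt n\,\mathbf F^T\bar{\mathbf Y}\sim N(\sqrt n(b,0),\Omega)$. By (A.3), with probability at least $1-2e^{-k_0/2}$,

$$(1+\delta)\Omega\preceq\hat\Omega\preceq\frac{(1+\delta)^2}{1-\delta}\,\Omega\preceq(1+5\delta)\Omega.\tag{A.4}$$

Condition also on $S_1$. On (A.4), Lemma A1 lets us replace the law of $U^*$ by $N(\sqrt n(b,0),\hat\Omega)$. Under that law, Step 4 gives exactly $\hat b\sim N(b,\hat V/n)$. Adding the errors proves the first claim.

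By (2), $V_{\mathcal T}$ is the Schur complement of $\Omega_{22}$ in $\Omega$. The same variational formula shows that Schur complements are monotone and homogeneous. The second claim therefore follows from (A.4). □

### A.2. Proof of Proposition 1

Fix $x$, and let $y$ attain the minimum that defines $x^TVx$. Then

$$\Pi_Jy=\mathbf Bx,\qquad|y|^2\le M^2y^T\Gamma y.$$

(a) Put $y_0=\mathbf Bx$. Since $y-y_0=Q_Jy$,

$$(y_0^T\mathbf Gy_0)^{1/2}\le(y^T\mathbf Gy)^{1/2}+\tau_J^{1/2}|y|.$$

Let $\mathbf D_J$ be obtained from $\mathbf D$ by freezing $\sigma$ at one point of each of the $J$ intervals. Then $\|\mathbf D-\mathbf D_J\|\le\omega:=2M^2J^{-\varrho}$. The matrix $\mathbf D_J$ commutes with $\Pi_J$, so $y_0^T\mathbf D_Jy_0\le y^T\mathbf D_Jy$. Consequently

$$y_0^T\mathbf Dy_0\le y^T\mathbf Dy+2\omega|y|^2.$$

Adding the two bounds gives

$$y_0^T\Gamma y_0\le\{(1+M\tau_J^{1/2})^2+2M^2\omega\}\,y^T\Gamma y,$$

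and (A.1) finishes the proof of (a).

(b) We use Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $l=m/2\ge2$. It states the following. Let $\Sigma$ be a square matrix of size at least $m$ with singular values $s_1\ge s_2\ge\cdots$. Let $P$ project onto the span of $\Sigma\zeta_1,\dots,\Sigma\zeta_m$, where the $\zeta_i$ are independent standard normal vectors. Then

$$E\|(I-P)\Sigma\|\le3s_{l+1}+4\Big(l^{-1}\sum_{j>l}s_j^2\Big)^{1/2}.\tag{A.5}$$

Let $\mathcal H=\mathcal S_K\ominus\mathcal S_J$, and let $\Sigma$ be the compression of $\Gamma$ to $\mathcal H$. The vectors spanning $\mathcal T$ can be written as $\Sigma^{1/2}\zeta_i$. So the projection $P$ onto $\Sigma^{1/2}\mathcal T$ is the one in (A.5). If $\dim\mathcal H\le m$, then $P=I$ almost surely.

Decompose $y=\mathbf Bx+y_1+y_2$, with $y_1\in\mathcal H$ and $y_2=Q_Ky$. Choose $\tilde y_1\in\mathcal T$ with $\Sigma^{1/2}\tilde y_1=P\Sigma^{1/2}y_1$. Then

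$$(y_1-\tilde y_1)^T\Gamma(y_1-\tilde y_1)=|(I-P)\Sigma^{1/2}y_1|^2\le\|(I-P)\Sigma\|\,|y|^2,$$

because $\|(I-P)\Sigma^{1/2}\|^2=\|(I-P)\Sigma(I-P)\|$. Also

$$y_2^T\Gamma y_2\le(\tau_K+M^2)|y|^2.$$

Insert $\mathbf Bx+\tilde y_1=y-y_2-(y_1-\tilde y_1)$ in (2). This gives $V_{\mathcal T}\preceq\Xi V$, where

$$\Xi=3\big[1+M^2\{\tau_K+M^2+\|(I-P)\Sigma\|\}\big]$$

does not depend on $x$.

The compression of $\mathbf G$ to $\mathcal H$ has eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ with sum at most $\tau_J$. Hence $\gamma_{l+1}\le\tau_J/l$ and $\sum_{j>l}\gamma_j^2\le\tau_J^2/l$. Moreover $s_j\le M^2+\gamma_j$ and $\dim\mathcal H\le pK$. The right side of (A.5) is thus at most $C(1+\tau_J/m+\sqrt{K/m})$. Now apply (A.1). □

### A.3. Proof of Theorem 2

**Lemma A2.** *If $\mathbf C\preceq\lambda V$, $\lambda\ge1$ and $\alpha'\ge\alpha+\eta_0$, then $w_{\alpha'}(\mathbf C)\le\sqrt\lambda\,W_\alpha(\Gamma)$.*

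**Proof.** The matrix $\Gamma^{-1/2}\mathbf BV\mathbf B^T\Gamma^{-1/2}$ is an orthogonal projection, so $\Gamma-\mathbf BV\mathbf B^T\succeq0$. Given an observation from $N(b,V/n)$, multiply it by $\mathbf B$ and add noise with covariance $(\Gamma-\mathbf BV\mathbf B^T)/n$. The result has law $N(\mathbf Bb,\Gamma/n)$.

When $\Gamma$ is known, $\bar{\mathbf Y}$ is sufficient. By (A.2), every oracle estimator can therefore be simulated with a loss of at most $\eta_0$ in coverage. This proves $w_{\alpha'}(V)\le W_\alpha(\Gamma)$.

Adding noise shows that $w_{\alpha'}(\mathbf C)\le w_{\alpha'}(\lambda V)$. Finally, dividing an observation from $N(b(\mu),\lambda V/n)$ by $\sqrt\lambda$ gives one from $N(b(\mu/\sqrt\lambda),V/n)$, and $\mu/\sqrt\lambda\in\mathcal M$. Hence $w_{\alpha'}(\lambda V)\le\sqrt\lambda\,w_{\alpha'}(V)$. □

**Proof of Theorem 2.** Under the second law in Theorem 1, band (3) has conditional coverage at least $1-\alpha'$ given $\hat V$. Its actual coverage is thus at least $1-\alpha'$ minus the bound in Theorem 1. This does not use (A3).

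(a) Take $m=0$ and $K=J\asymp\epsilon_nn$. Let $\epsilon_n\to0$ so slowly that $J\to\infty$, $nNJ^{-2p}\to0$ and $NJ^{-2\beta}\to0$. Put $\alpha'=\alpha+\eta_0$. Then $\delta$ and the bound in Theorem 1 tend to zero. By Theorem 1 and Proposition 1(a), $\mathbf C\preceq(1+o(1))V$ with probability tending to one. Lemma A2 gives the bound on $\hat w$.

(b) Take $J$ and $m$ in $[\epsilon n/2,\epsilon n]$. Choose the constant $\epsilon$ so small that, for large $n$, $\delta\le1/4$ and the bound in Theorem 1 is at most $\eta/2$. This is possible because $\eta_0\to0$ by (A5). Put $\alpha'=\alpha+\eta/2$.

Let $K$ be the smallest power of two that is at least $\max\{J,(N\sqrt n)^{2/(4\beta+1)}\}$. Then

$$NK^{-2\beta}+\sqrt{K/m}\le C\{1+(N/n^{2\beta})^{1/(4\beta+1)}\},\qquad NJ^{-2\beta}/m\le CN/n^{2\beta+1}.$$

So $E\,\Xi\le C\lambda_n$. By Markov's inequality and Theorem 1, $\mathbf C\preceq C\lambda_nV$ with probability at least $1-\eta$, for large $n$. Apply Lemma A2. □

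### A.4. Proof of Theorem 3

The upper bound in (a) is Theorem 2(b), applied with $\eta/2$. For the lower bounds we take $\sigma\equiv1$.

**The condition on $\rho_n$.** We first check that $\beta\ge\nu$ implies $n\rho_n^2\lambda_n\to0$ whenever $N\ge cn^{2\beta}$. In this range (A5) forces $p\ge2$. Put $r=p-\nu\ge1$ and $N=n^x$. It is enough to show that

$$\frac{2r(1+x)}{2p+1}-1>\max\Big\{0,\ \frac{x-2\beta}{4\beta+1},\ x-2\beta-1\Big\}\quad\text{for }2\beta\le x\le2p-1.$$

The left side is linear and the right side is convex, so we check the endpoints. At $x=2\beta$ the inequality reads $4r\beta>2\nu+1$, which holds because $\beta\ge\max(\nu,1/2)$. At $x=2p-1$ the left side is $4pr/(2p+1)-1$. This exceeds $2r-2\ge2p-2-2\beta$. It is also at least $8r/5-1$, which exceeds $(2r-1)/3\ge(2p-1-2\beta)/(4\beta+1)$.

**Two families of covariances.** In this section $K$ is any integer with $1\le K\le N/(2p+2)$. Put $\ell=\lfloor N/\{(p+1)K\}\rfloor\ge2$. Fix a smooth function $\chi$ supported in $(0,1)$, with $\chi\ge1$ on $[1/4,3/4]$. Define

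$$\psi_k(t)=\sum_{j=0}^p(-1)^j\binom pj\chi\big(Nt/\ell-(k-1)(p+1)-j\big),\qquad1\le k\le K.$$

These functions are supported in disjoint intervals of length at most $1/K$. Their grid vectors have squared norm of order $\ell\asymp N/K$. These vectors are orthogonal to all polynomials of degree less than $p$, since $p$th differences annihilate such polynomials.

Let $e_k$ be $\psi_k$ rescaled so that its grid vector has unit norm. We use the same symbol for a function and its grid vector. The Hölder seminorm of $e_k^{(q)}$ of order $\beta-q$ is at most $C(K^{2\beta+1}/N)^{1/2}$. Put $g(t)=t^\nu/\nu!$. There is a constant $c_*>0$ such that the following processes satisfy (A3) whenever $a^2\le c_*NK^{-2\beta-1}$.

*Family I.* For $u\in\{-1,1\}^K$, let

$$X^\circ=\xi\Big(g+a\sum_ku_ke_k\Big),\qquad\xi\sim N(0,1).$$

Here we put $A=Ka^2$.

*Family II.* For $u\in\mathbb R^K$ with $0<|u|\le2$, let

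$$X^\circ=\xi g+a\sum_k\zeta_ke_k,\qquad\zeta\sim N(0,I_K),\qquad\xi=\langle u,\zeta\rangle.$$

Here we put $A=a^2$.

Indeed, the term $\xi g$ contributes at most 2 to the Hölder constant in (A3). An increment involves at most two bumps, so the bumps contribute at most 1 when $c_*$ is small. Write $v=\operatorname{var}\xi$, so that $v=1$ in Family I and $v\le4$ in Family II.

**Lemma A3.** *Assume* (A5) *and $nNK^{-2p}\to0$. In both families, uniformly in $u$,*

$$W_\alpha(\Gamma)\le(1+o(1))\,z_{\alpha/2}\Big\{\frac v{n(1+A)}\Big\}^{1/2}+C\rho_n.$$

**Proof.** Put $h=\{\log n/(nN)\}^{1/(2p+1)}$. Then $hK\to\infty$. We can therefore partition $[0,1]$ into intervals of length between $h$ and $3h$ without cutting the support of any $e_k$.

On each interval fit a polynomial of degree less than $p$ to $\bar{\mathbf Y}$ by least squares, and let $\tilde f_0$ be its $\nu$th derivative. The fit reproduces $g$ and annihilates every $e_k$.

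Each interval contains of order $Nh\to\infty$ grid points. By equivalence of norms on polynomials, the $\nu$th derivative of a fitted polynomial is bounded by $Ch^{-\nu}$ times its root mean square on those points. The approximation error for $\mu$ thus contributes at most $Ch^{p-\nu}$. The noise on one interval contributes at most $Ch^{-\nu}(nNh)^{-1/2}$ times a $\chi_p$ variable. A union bound shows that, with probability tending to one uniformly,

$$\|\tilde f_0-\mu^{(\nu)}-\bar\xi\|_\infty\le C\rho_n,$$

where $\bar\xi$ is the average of the $n$ scores.

Let $e=\sum_ku_ke_k/|u|$. In both families, $\langle\mathbf Y-\boldsymbol\mu,e\rangle$ equals $\sqrt{A/v}\,\xi$ plus independent standard normal noise. The oracle can compute

$$\hat\xi=\frac{\sqrt{Av}}{1+A}\,\langle\bar{\mathbf Y},e\rangle.$$

Then $\bar\xi-\hat\xi$ is normal with variance $v/\{n(1+A)\}$, and its mean is at most $\{v/(1+A)\}^{1/2}|\langle\boldsymbol\mu,e\rangle|$ in absolute value. Subtracting a Taylor polynomial on the support of each $e_k$ shows that

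$$|\langle\boldsymbol\mu,e\rangle|\le L\sqrt N\,K^{-p}=o(n^{-1/2}).$$

The estimator $\tilde f_0-\hat\xi$ proves the lemma. □

For the lower bounds, take $\mu=\theta g$ with $\theta\in\mathbb R$. Then $\mu\in\mathcal M$ and $\mu^{(\nu)}\equiv\theta$. Write $\xi_0=\sqrt n\,\bar\xi$, and let $\xi_1,\dots,\xi_{n-1}$ be the scores of the contrasts.

We use the following fact. Suppose that, given variables whose law is free of $\theta$, we observe $\sqrt n\,\theta$ plus a normal error with known mean and known standard deviation $s$. Then every estimator $\tilde\theta$ satisfies

$$\inf_\theta P\{\sqrt n\,|\tilde\theta-\theta|\le w\}\le E\{2\Phi(w/s)-1\}.\tag{A.6}$$

To see this, give $\theta$ a normal prior, bound the posterior mass of an interval, and let the prior variance tend to infinity.

**Lemma A4.** *In Family I, suppose that $P\{\sqrt n\,|\tilde\theta-\theta|\le w\}\ge1-\gamma$ for all $(\theta,u)$. Then*

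$$2\Phi(w)-1\ge1-\gamma-A\sqrt{n/K}.$$

**Proof.** Give $u$ the uniform prior. Reveal the scores $\xi_1,\dots,\xi_{n-1}$ and the number $x=\sqrt n\,\theta+\xi_0$. Put $s^2=a^2\sum_{i\ge1}\xi_i^2$. By sufficiency, the remaining information is in

$$y_k=a\xi_0u_k+\epsilon_k,\qquad y_k'=su_k+\epsilon_k',\qquad1\le k\le K,$$

where the errors are independent standard normal. The $y_k$ come from $\bar{\mathbf Y}$, and the $y_k'$ come from the contrasts.

Condition on all the scores. Compare this law with the one in which $y$ is replaced by an independent standard normal vector. Let $u_1,\tilde u_1$ be independent draws from the posterior of $u_1$ given $y_1'$, and put $d=a^2\xi_0^2$. The $\chi^2$ divergence satisfies

$$1+\chi^2=\{Ee^{du_1\tilde u_1}\}^K=\{\cosh d+E(u_1\tilde u_1)\sinh d\}^K.$$

The posterior mean of $u_1$ is $\tanh(sy_1')$. Therefore

$$0\le E(u_1\tilde u_1)=E\{u_1\tanh(sy_1')\}=E\{\tanh(s^2+s\epsilon_1')-\tanh(s\epsilon_1')\}\le s^2.$$

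The conditional Kullback–Leibler divergence is thus at most

$$\log(1+\chi^2)\le K(d^2/2+s^2d).$$

Its expectation over the scores is $Ka^4(n+1/2)\le2nA^2/K$. By Pinsker's inequality, the two joint laws are within $A\sqrt{n/K}$ in total variation, for every $\theta$.

Under the second law, only $x\sim N(\sqrt n\,\theta,1)$ depends on $\theta$, and it is independent of the rest. Apply (A.6). □

Suppose that $K\ge n$ and $A\le C\lambda_n$. Then Lemma A3 applies by (A5), and its term $C\rho_n$ is negligible. Combining it with Lemma A4 for $\tilde\theta=\tilde f(0)$ gives

$$\Lambda_n(\eta)\ge(1-o(1))\sqrt{1+A}\ \frac{z_{(\alpha+\eta+A\sqrt{n/K})/2}}{z_{\alpha/2}},\tag{A.7}$$

provided that $\alpha+\eta+A\sqrt{n/K}<1$.

**Proof of (a).** Put $R=N/n^{2\beta}\to\infty$. In Family I take

$$K=\lceil HnR^{2/(4\beta+1)}\rceil,\qquad A=c_*NK^{-2\beta},$$

where $H\ge1$ is a constant. Since $\beta\ge1/2$, we have $K/N\to0$. Also

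$$A\asymp R^{1/(4\beta+1)},\qquad A\sqrt{n/K}\le c_*H^{-2\beta-1/2}.$$

Choose $H$ so that the last quantity is at most $1/4$. Then (A.7) gives $\Lambda_n(\eta)^2\ge cR^{1/(4\beta+1)}$.

Next use Family II with $K=2n$ and $A=c_*NK^{-2\beta-1}$. Give $u$ the prior $N(0,I/K)$, under which $P(0<|u|\le2)\to1$. Reveal the vectors $\zeta^{(0)},\dots,\zeta^{(n-1)}$ of bump scores for $\sqrt n\,\bar{\mathbf Y}$ and the contrasts. Reveal also

$$\xi_i=\langle u,\zeta^{(i)}\rangle\quad(1\le i\le n-1),\qquad x=\sqrt n\,\theta+\langle u,\zeta^{(0)}\rangle.$$

The data can be simulated from these variables without knowing $(\theta,u)$.

Given all of them except $x$, the variable $\langle u,\zeta^{(0)}\rangle$ is normal with known mean. Its variance is $K^{-1}$ times the squared distance of $\zeta^{(0)}$ from the span of the other $\zeta^{(i)}$. This variance has law $\chi^2_{n+1}/(2n)$, and so exceeds $1/4$ with probability tending to one.

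By (A.6), coverage $1-\alpha-\eta$ throughout the family requires a half-width of at least $cn^{-1/2}$. Lemma A3 gives $W_\alpha(\Gamma)\le C\{n(1+A)\}^{-1/2}$. Hence

$$\Lambda_n(\eta)^2\ge c\,(1+N/n^{2\beta+1}).$$

The two lower bounds together prove (a).

**Proof of (b).** Use Family I with $K=\lceil Hn\rceil$ and $A=c_*NK^{-2\beta}$. We have $K/N\to0$ because $\beta>1/2$. Now $A\to A_H=c_*cH^{-2\beta}$, where $c=\lim N/n^{2\beta}$. By (A.7), for large $H$,

$$\liminf\Lambda_n(\eta_n)\ge\sqrt{1+A_H}\ \frac{z_{(\alpha+A_H/\sqrt H)/2}}{z_{\alpha/2}}=1+\frac{A_H}2-O\Big(A_H^2+\frac{A_H}{\sqrt H}\Big).$$

This exceeds one when $H$ is large enough. □

### A.5. Proof of Theorem 4

Take $J\asymp\epsilon^2n^{1/3}$. Let $\epsilon=\epsilon_n\to0$ so slowly that $J\to\infty$, $NJ^{-2\beta}\to0$ and $nNJ^{-2p}\to0$. Put $d=\dim\mathcal S_J$, $\Omega=\mathbf B^T\Gamma\mathbf B$, $n_1=\lceil\epsilon n\rceil$ and $n_2=n-2n_1$.

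Let $S$ be the average outer product of $\mathbf B^T(\mathbf Y_{2i}-\mathbf Y_{2i-1})/\sqrt2$, $i\le n_1$. Let $\bar{\mathbf Y}'$ be the average of the other $n_2$ curves. With $\zeta$ an independent standard normal vector, define

$$\hat b=\mathbf B^T\bar{\mathbf Y}'+(\epsilon S/n_2)^{1/2}\zeta,\qquad\hat V=(1+\epsilon)(n/n_2)S.$$

Change coordinates so that $\Omega=I$. The centered vectors $U_i=\mathbf B^T(\mathbf Y_i-\boldsymbol\mu)$ then satisfy $E|U_i|^4\le\kappa d^2$. In the Frobenius norm it follows that

$$E\|S-I\|_F^2\le C\kappa d^2/n_1\to0.$$

Condition on $S$, on an event of probability tending to one where $\|S-I\|_F=o(1)$. Off this event the band may be defined arbitrarily.

For every Borel set $F$, the function $x\mapsto P\{x+(\epsilon S)^{1/2}\zeta\in F\}$ has third directional derivatives bounded by $C\epsilon^{-3/2}$. Replace the $U_i$ by standard normal vectors one at a time, as in Lindeberg's method. This shows that the law of $\sqrt{n_2}(\hat b-b)$ is within

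$$C\epsilon^{-3/2}\kappa^{3/4}d^{3/2}n^{-1/2}=O(\epsilon^{3/2})$$

of $N(0,I+\epsilon S)$ in total variation. By Pinsker's inequality, the latter law is within $C\|S-I\|_F$ of $N(0,(1+\epsilon)S)$.

The total variation conclusion of Theorem 1 therefore holds with error $o(1)$. Moreover, with probability tending to one,

$$\hat V\preceq(1+o(1))V_{\{0\}}\preceq(1+o(1))V,$$

by Proposition 1(a). Form band (3) with $\alpha'=\alpha+\eta_0$. Lemma A2 concerns only the Gaussian benchmarks, so it applies unchanged and completes the proof. □
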